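# A SHORT PROOF OF THE LOCAL CONVERGENCE THEOREM FOR THE CROSS-ENTROPY METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the strong convergence theorem of Hu and Hu (2009) for the smoothed, soft-threshold Cross-Entropy (CE) method on a natural exponential family. Suppose that the gains vanish but are not summable, the reciprocal sample sizes are summable, and the relevant quantiles are unique. Then the mean vectors converge almost surely to an asymptotically stable equilibrium of the associated differential equation, provided they have a cluster point in its domain of attraction. The proof uses one variance bound and the Arzelà–Ascoli theorem. It needs no large deviations estimates and no theorems of stochastic approximation, and it dispenses with two of the original six assumptions. Under further conditions on the gains, sample sizes, quantiles and Jacobian, we also derive asymptotic normality directly.

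## 1 INTRODUCTION

Let $H$ be a bounded measurable function on a continuous or discrete set $\mathbb X\subseteq\mathbb R^n$, and suppose that the goal is to find

$$x^*\in\arg\max_{x\in\mathbb X}H(x).\tag{1}$$

The CE method (Rubinstein and Kroese 2004) approaches (1) by repeatedly drawing a sample from a parametric distribution and refitting the distribution to the best points drawn.

Convergence results exist for several forms of the method. They include CE for discrete problems (Costa et al. 2007), an incremental variant (Joseph and Bhatnagar 2018), and a related gradient-based search (Zhou and Hu 2014). For information-geometric optimization, Ollivier et al. (2017) prove consistency of the sampled update at a fixed parameter, and Kimura and Akimoto (2026) study the discrete-time dynamics.

The closest work is Hu and Hu (2009), developed further in Hu et al. (2012) and Hu (2012). There CE is written as a stochastic approximation recursion, and the main theorem gives almost sure convergence to a stable equilibrium of an ordinary differential equation (ODE). The proof, as laid out in Hu and Hu (2009), has three parts. Large deviations theory shows that a bias term vanishes. A separate estimate controls a noise term. Two results of Kushner and Clark (1978) then give convergence.

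Our purpose is to prove that theorem with less. The main point is that the bias never has to be estimated. The CE direction depends continuously on countably many fixed averages, and it need only be identified along subsequences on which the iterates converge. A single variance bound controls all these averages and the noise as well. What remains is an Euler scheme, which we treat directly by running its polygon at speed at most one. This requires neither bounded iterates nor uniqueness of ODE solutions. Hu and Hu's Assumption A4 (level sets contained in a compact set) and Assumption A5 (a uniform moment condition) are not used.

The individual devices are known:

- Checking errors only along convergent subsequences is the idea of the trajectory-subsequence method of Chen (2002).
- Absorbing the noise into the iterate is the perturbed-state device (Kushner and Yin 1997).
- Compactness of Euler polygons comes from Peano's existence theorem (see Hartman 1964), and slowing a vector field to bounded speed is also classical (Perko 2001).
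- The closing excursion argument is that of Kushner and Clark (1978).

Our contribution is to combine them so that the estimates specific to CE become unnecessary.

Section 2 sets up the recursion, and Section 3 proves the main theorem. Section 4, which is not needed for that proof, treats asymptotic normality. Section 5 concludes.

## 2 THE MONTE-CARLO CE METHOD AND ITS ASSOCIATED RECURSION

Let $f_\theta(x)=\exp(\theta^T\Gamma(x)-K(\theta))$, $\theta\in\Theta\subseteq\mathbb R^d$, be a natural exponential family on $\mathbb X$. As in Hu and Hu (2009), the covariance of $\Gamma$ is positive definite. The mean map $m=\nabla K$ is therefore a homeomorphism from the interior of $\Theta$ onto an open set $M$. For $\eta\in M$, let $P_\eta$ be the member of the family under which $\Gamma$ has mean $\eta$. We write $Q[\phi]=\int\phi\,dQ$ and $G=(1,\Gamma)$.

If $\phi$ is measurable and $\|\phi\|$ is bounded by a multiple of a power of $\|G\|$, then

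$$\eta\mapsto P_\eta[\phi]\ \text{ is finite and continuous on } M.\tag{2}$$

To see this, take a small cube in $\Theta$ centered at $m^{-1}(\eta)$, with vertices $v$. For $\theta$ in the concentric cube of half the size, $\|\phi\|e^{\theta^T\Gamma}$ is at most a constant times $\sum_v e^{v^T\Gamma}$, so dominated convergence applies.

Fix $\rho\in(0,1)$, $\varepsilon>0$, and a nonnegative nondecreasing function $S$ on $\mathbb R$. The weight of $x$ at threshold $\gamma$ is

$$w_\gamma(x)=S(H(x))\,\min\{1,\ (H(x)-\gamma+\varepsilon)^+/\varepsilon\}.$$

Since $H$ is bounded, there is a constant $C\ge1$ with

$$0\le w_\gamma\le C,\qquad |w_\gamma-w_{\gamma'}|\le C|\gamma-\gamma'|.\tag{3}$$

By a *quantile under $Q$* we mean a number $\gamma$ with $Q(H<\gamma)\le1-\rho\le Q(H\le\gamma)$. Every such $\gamma$ satisfies

$$Q(H\le q)<1-\rho<Q(H\le q')\quad\Longrightarrow\quad q<\gamma\le q'.\tag{4}$$

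If the quantile is unique, the left side of (4) holds whenever $q<\gamma<q'$, because an equality would make $q$ or $q'$ a second quantile.

**Algorithm 1: Monte-Carlo CE** (Algorithm 2 of Hu and Hu 2009). Choose $\widehat\theta_0\in\Theta$, gains $\{\alpha_k\}$ and sample sizes $\{N_k\}$. For $k=0,1,\dots$:

1. *Draw $N_k$ independent points from $f_{\widehat\theta_k}$, and let $\widehat P_k$ be their empirical distribution.*
2. *Let $\widehat\gamma_k$ be the $\lceil(1-\rho)N_k\rceil$th smallest sampled value of $H$. This is a quantile under $\widehat P_k$.*
3. *Carry out the sample-average Kullback–Leibler projection*
$$\widehat\theta_{k+1}=\arg\max_{\theta\in\Theta}\ \widehat P_k\Big[\Big(\alpha_k\frac{w_{\widehat\gamma_k}}{\widehat P_k[w_{\widehat\gamma_k}]}+1-\alpha_k\Big)\ln f_\theta\Big].$$

We keep Hu and Hu's labels for the assumptions, and a prime marks a weakened version.

**Assumption A1.** *$\widehat\theta_k$ lies in the interior of $\Theta$ for every $k\ge1$.*

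From now on $k\ge1$ and $\eta_k=m(\widehat\theta_k)$. Let $\mathscr F_{k-1}$ be the $\sigma$-field generated by the samples drawn before iteration $k$. Define the *CE direction*

$$\mathcal L(Q,\gamma)=\frac{Q[w_\gamma\Gamma]}{Q[w_\gamma]}-Q[\Gamma].$$

Since $\nabla_\theta\ln f_\theta=\Gamma-m(\theta)$, the first-order condition in Step 3 reads

$$\eta_{k+1}=\eta_k+\alpha_k\widehat L_k+e_k,\qquad \widehat L_k=\mathcal L(\widehat P_k,\widehat\gamma_k),\qquad e_k=\widehat P_k[\Gamma]-\eta_k.\tag{5}$$

This is a rearrangement of equation (5) of Hu and Hu (2009).

## 3 STRONG CONVERGENCE

**Assumption A2′.** *$\alpha_k>0$, $\alpha_k\to0$, $\sum_k\alpha_k=\infty$, and $\sum_k1/N_k<\infty$.*

**Assumption A3.** *For every $\eta\in M$, the quantile $\gamma(\eta)$ under $P_\eta$ is unique.*

Hu and Hu write their sample size condition as $N_k=O(k^\beta)$ with $\beta>1$. We read this as growth of order $k^\beta$, since an upper bound alone would allow $N_k\equiv1$. Their A2 then implies A2′.

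The ODE associated with (5) is

$$\dot x=L(x),\quad x\in M,\qquad\text{where } L(\eta)=\mathcal L(P_\eta,\gamma(\eta)).\tag{6}$$

Equivalently, $L(\eta)$ is the gradient of $\theta\mapsto\ln P_{m(\theta)}[w_{\gamma(\eta)}]$ at $m^{-1}(\eta)$. The denominators in (5) and (6) are positive if $S>0$. If $S$ may vanish, their positivity is part of the requirement that the algorithm and the ODE be defined.

We use the usual stability notions, without assuming that solutions are unique. The *domain of attraction* $D$ of an equilibrium $\eta^*\in M$ is the set of points from which every maximal solution exists for all $t\ge0$ and tends to $\eta^*$. The equilibrium is *locally asymptotically stable* if for each $r>0$ there is a $\delta\in(0,r)$ such that the closed $\delta$-ball about $\eta^*$ lies in $D$, and all solutions starting in that ball stay within $r$ of $\eta^*$.

**Assumption A6.** *$\eta^*$ is a locally asymptotically stable equilibrium of (6), and w.p.1 the sequence $\{\eta_k\}$ visits a compact set $A\subseteq D$ infinitely often.*

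Hu and Hu also assume that $L$ is continuous. This follows from our first lemma, which concerns the countable class

$$\mathcal T=\{\Gamma,\ \|G\|\}\cup\{\mathbf 1_{\{H\le q\}},\ w_qG:\ q\text{ rational}\}.$$

**Lemma 3.1.** *Assume A3 and let $\eta\in M$. Let $Q_j$ be probability measures with $Q_j[\phi]\to P_\eta[\phi]$ for all $\phi\in\mathcal T$, and let $\gamma_j$ be a quantile under $Q_j$. Then*

$$\gamma_j\to\gamma(\eta),\qquad Q_j[w_{\gamma_j}G]\to P_\eta[w_{\gamma(\eta)}G],\qquad \mathcal L(Q_j,\gamma_j)\to L(\eta).$$

*In particular, by (2), $\gamma(\cdot)$ and $L$ are continuous on $M$.*

*Proof.* Write $\gamma=\gamma(\eta)$. For rationals $q<\gamma<q'$, the left side of (4) holds for $P_\eta$, and hence for $Q_j$ when $j$ is large. Thus $\gamma_j\to\gamma$. Comparing both $w_{\gamma_j}$ and $w_\gamma$ with $w_q$ by (3) gives, for every rational $q$,

$$\limsup_j\big\|Q_j[w_{\gamma_j}G]-P_\eta[w_\gamma G]\big\|\le2C|q-\gamma|\,P_\eta[\|G\|].$$

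Letting $q\to\gamma$ proves the second limit. The third follows because $G=(1,\Gamma)$ and $Q_j[\Gamma]\to\eta$. □

The next lemma contains all the probability in the proof. It replaces the iterates by an approximate Euler scheme for (6).

**Lemma 3.2.** *Assume A1, A2′ and A3. W.p.1 there is a sequence $\{y_k\}$ with $y_k-\eta_k\to0$ whose velocities $v_k=(y_{k+1}-y_k)/\alpha_k$ satisfy*

$$k_j\to\infty\ \text{ and }\ y_{k_j}\to\eta\in M\quad\Longrightarrow\quad v_{k_j}\to L(\eta).\tag{7}$$

*Proof.* Choose $c_k\to\infty$ with $\sum_kc_k/N_k<\infty$, for example $c_k=(\sum_{i\ge k}1/N_i)^{-1/2}$. Let $J_k$ be the indicator of the $\mathscr F_{k-1}$-measurable event $\{P_{\eta_k}[\|G\|^2]\le c_k\}$. Each $\phi\in\mathcal T$ satisfies $\|\phi\|\le C\|G\|$, so the terms of

$$\sum_kJ_k\big(\widehat P_k[\phi]-P_{\eta_k}[\phi]\big)\tag{8}$$

are martingale differences with second moments at most $C^2c_k/N_k$. An $L^2$-bounded martingale converges w.p.1, so we may fix a sample path on which all the series (8) converge.

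Using the series for $\phi=\Gamma$, put $y_k=\eta_k+\sum_{i\ge k}J_ie_i$. Then $y_k-\eta_k\to0$, and (5) gives $v_k=\widehat L_k$ whenever $J_k=1$.

If $y_{k_j}\to\eta\in M$, then $\eta_{k_j}\to\eta$, so $J_{k_j}=1$ for large $j$ by (2). The terms of (8) tend to zero, so (2) also gives $\widehat P_{k_j}[\phi]\to P_\eta[\phi]$ for all $\phi\in\mathcal T$. Lemma 3.1 now yields (7). □

The last lemma is deterministic. It shows that such a scheme follows an orbit of the ODE toward $\eta^*$.

**Lemma 3.3.** *Assume A2′ and A3, and let $\eta^*$ be an equilibrium with domain of attraction $D$. Let $\{y_k\}$ satisfy (7), and suppose that $k_j\to\infty$ and $y_{k_j}\to z\in D$. Then some solution $x$ of (6) with $x(0)=z$ has the following property. For every $\delta>0$ and infinitely many $j$, there is an $l>k_j$ such that $\|y_l-\eta^*\|<\delta$ and $y_{k_j},\dots,y_l$ all lie within $\delta$ of the orbit $x([0,\infty))$.*

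*Proof.* Put $t_1=0$ and $t_{k+1}=t_k+\alpha_k(1+\|v_k\|)$, so that $t_k\to\infty$. Let $Y$ be the piecewise linear path with $Y(t_k)=y_k$. Its slopes are $v_k/(1+\|v_k\|)$, so it is 1-Lipschitz. By the Arzelà–Ascoli theorem, after passing to a subsequence, the paths $Y_j=Y(t_{k_j}+\cdot)$ converge locally uniformly on $[0,\infty)$ to a path $y$ with $y(0)=z$. Let $T\in(0,\infty]$ be its first exit time from $M$.

Fix $t\in(0,T)$, and let $l_j$ be the last index with $\sigma_j:=t_{l_j}-t_{k_j}\le t$. If $\sigma_j\to\sigma\in[0,t]$ along a subsequence, then $y_{l_j}\to y(\sigma)\in M$ along it. By (7), $v_{l_j}$ converges there, so $t-\sigma_j\le\alpha_{l_j}(1+\|v_{l_j}\|)\to0$ and $\sigma=t$. Consequently

$$\sigma_j\to t,\qquad y_{l_j}\to y(t),\qquad v_{l_j}\to L(y(t)).\tag{9}$$

The right derivative of $Y_j$ at $t$ is $v_{l_j}/(1+\|v_{l_j}\|)$. Integrating and using bounded convergence, we find that $\dot y=L(y)/(1+\|L(y)\|)$ on $[0,T)$. Hence

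$$y(t)=x(s(t)),\qquad s(t)=\int_0^t\frac{du}{1+\|L(y(u))\|},$$

where $x$ solves (6) and starts at $z$. As $z\in D$, $x$ extends to $[0,\infty)$ and tends to $\eta^*$.

If $s(T)$ were finite, $y([0,T))$ would lie in the compact set $x([0,s(T)])\subset M$, on which $L$ is bounded. This would force $T=\infty$ and then $s(T)=\infty$, a contradiction. Thus $s(T)=\infty$, and we can choose $t\in(0,T)$ with $\|y(t)-\eta^*\|<\delta$. By (9) and uniform convergence on $[0,t]$, the index $l=l_j$ works for all large $j$. □

**Theorem 1.** *Assume A1, A2′ and A3, and let $\eta^*$ be a locally asymptotically stable equilibrium of (6). Then $\eta_k\to\eta^*$ on almost every sample path on which $\{\eta_k\}$ has a cluster point in $D$. In particular, under A6,*

$$\eta_k\to\eta^*\quad\text{w.p.1},$$

*and the sampling distributions converge to $P_{\eta^*}$ in total variation w.p.1.*

*Proof.* Take $\{y_k\}$ from Lemma 3.2. It has a cluster point in $D$, so $\eta^*$ is also a cluster point by Lemma 3.3.

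Given $r>0$, take $\delta<r$ from the definition of stability, and let $U$ be the closed $\delta$-ball about $\eta^*$. Suppose that $\|y_{n_j}-\eta^*\|>2r$ for some $n_j\to\infty$. For large $j$, let $k_j$ be the last index before $n_j$ with $y_{k_j}\in U$. Then $k_j\to\infty$, and we may assume that $y_{k_j}\to z\in U\subseteq D$.

Every orbit from $z$ stays within $r$ of $\eta^*$. By Lemma 3.3, for some $j$ the sequence returns to $U$ after time $k_j$ without first going farther than $r+\delta<2r$ from $\eta^*$. This contradicts the choice of $k_j$. Since $r$ was arbitrary, $y_k\to\eta^*$, and so $\eta_k\to\eta^*$.

Finally, $\widehat\theta_k\to m^{-1}(\eta^*)$. The densities therefore converge pointwise, and Scheffé's lemma gives convergence in total variation. □

This proves Theorem 1 of Hu and Hu (2009), without their A4 and A5.

**Remark.** The same proof allows $m^{-1}(\eta^*)$ to lie on the boundary of $\Theta$. Suppose that $\Theta$ is a relatively closed subset of the interior of $\{K<\infty\}$, and pose A3, (6) and stability relative to $m(\Theta)$. Property (2) holds there, and $m(\Theta)=O\cap F$ with $O$ open and $F$ closed. Every cluster point of $\{y_k\}$ lies in $F$. It therefore suffices to let $T$ be the exit time from $O$ in Lemma 3.3, and to take $U\subset O$ in the proof of Theorem 1.

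## 4 ASYMPTOTIC NORMALITY

Hu and Hu obtain their rate result from a theorem of Fabian (1968). We give a direct proof, using the standard splitting into a linear martingale recursion and a remainder (see, e.g., Fort 2015). Here $\eta^*\in M$. Write $\gamma_k=\gamma(\eta_k)$ and $F_k(q)=P_{\eta_k}(H\le q)$.

**Assumption B1′.** *$L$ is differentiable at $\eta^*$ with Jacobian $-B$, where $B$ is symmetric positive definite.*

**Assumption B2′.** *There are $\zeta,h_0>0$ such that w.p.1, for all large $k$ and all $h\in(0,h_0)$,*
$$F_k(\gamma_k-h)\le1-\rho-\zeta h,\qquad F_k(\gamma_k+h)\ge1-\rho+\zeta h.$$

**Assumption B3.** *$\alpha_k=c/k^\alpha$ with $c>0$ and $\alpha\in(1/2,1)$. For some $\tau>1-\alpha$, the ratio $k^\tau/(\alpha_kN_k)$ tends to a limit $\kappa\in[0,\infty)$.*

Both cases of Hu and Hu's B2 imply B2′. In the continuous case, integrate their lower bound on the density of $H$ near $\gamma_k$. In the discrete case, their condition gives the two inequalities with $\zeta$ in place of $\zeta h$, so $h_0=1$ works. Assumption B3 collects the conditions on gains and sample sizes. It implies A2′, because $1/N_k=O(k^{-\alpha-\tau})$.

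Let $\chi_k$ be the indicator that $\eta_k$ lies in a fixed closed ball in $M$ centered at $\eta^*$. Under A1, A3, A6 and B3, Theorem 1 shows that w.p.1 $\chi_k=1$ for all large $k$.

**Lemma 4.1.** *If A1, A3, A6, B2′ and B3 hold, then $\widehat L_k-L(\eta_k)=o(k^{-\tau/2})$ w.p.1.*

*Proof.* Let $\phi_k$ be functions determined by $\mathscr F_{k-1}$ with $\|\phi_k\|\le C\|G\|$, and put $\Delta_k=\widehat P_k-P_{\eta_k}$. The average of $N$ independent copies of a centered scalar $Z$ has fourth moment at most $3E[Z^4]/N^2$. Hence, by (2),

$$E\big[\chi_k\|\Delta_k[\phi_k]\|^4\big]=O(N_k^{-2}).\tag{10}$$

Since $k^{2\tau}N_k^{-2}=O(\alpha_k^2)$ is summable, $\Delta_k[\phi_k]=o(k^{-\tau/2})$ w.p.1.

Apply this to the indicators of $\{H\le\gamma_k\pm hk^{-\tau/2}\}$ for each rational $h>0$. By B2′ and (4), $|\widehat\gamma_k-\gamma_k|\le hk^{-\tau/2}$ for large $k$, so $\widehat\gamma_k-\gamma_k=o(k^{-\tau/2})$. Applying it to $\Gamma$, $\|G\|$ and $w_{\gamma_k}G$ gives $e_k=o(k^{-\tau/2})$ and

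$$\big\|\widehat P_k[w_{\widehat\gamma_k}G]-P_{\eta_k}[w_{\gamma_k}G]\big\|\le C|\widehat\gamma_k-\gamma_k|\,\widehat P_k[\|G\|]+\|\Delta_k[w_{\gamma_k}G]\|=o(k^{-\tau/2}).$$

By Lemma 3.1, $P_{\eta_k}[w_{\gamma_k}G]$ tends to a vector with positive first coordinate. The map $(a,b)\mapsto b/a$ is Lipschitz near that vector, which proves the claim. □

**Theorem 2.** *If A1, A3, A6, B1′, B2′ and B3 hold, then*

$$k^{\tau/2}(\eta_k-\eta^*)\xrightarrow{dist}\mathscr N(0,V),\qquad\text{where } BV+VB=\Sigma:=\kappa\,\mathrm{Cov}_{P_{\eta^*}}(\Gamma).$$

*In an orthonormal eigenbasis of $B$ with eigenvalues $\lambda_a$, this means $V_{ab}=\Sigma_{ab}/(\lambda_a+\lambda_b)$.*

We use two facts.

*Averaging.* Let $a_{k+1}=(1-p_k)a_k+p_kb_k$, with $p_k\in[0,1]$ and $\sum p_k=\infty$. Then $a_k$ is a convex combination of its initial value and the earlier $b_i$, and the weight of each fixed term tends to zero. So $\{a_k\}$ inherits boundedness, or a limit, from $\{b_k\}$. The resulting upper bounds persist if "$=$" is replaced by "$\le$".

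*Martingale central limit theorem* (Hall and Heyde 1980, Corollary 3.1, with the Cramér–Wold device). For each $k$, let $D_{k,i}$, $i<k$, be martingale differences for $\{\mathscr F_i\}$. Suppose that $\sum_iE[D_{k,i}D_{k,i}^T|\mathscr F_{i-1}]$ tends in probability to a constant matrix $V$, and that $\sum_iE\|D_{k,i}\|^4\to0$. Then $\sum_iD_{k,i}\xrightarrow{dist}\mathscr N(0,V)$.

*Proof of Theorem 2.* Put
$$z_k=k^{\tau/2}(\eta_k-\eta^*),\qquad A_k=I-\alpha_kB,\qquad \xi_k=\chi_k(k+1)^{\tau/2}\alpha_k^{-1/2}e_k.$$
We have $L(\eta^*)=0$ and $(1+1/k)^{\tau/2}=1+o(\alpha_k)$. So (5), B1′, Theorem 1 and Lemma 4.1 give, w.p.1,

$$z_{k+1}=A_kz_k+\sqrt{\alpha_k}\,\xi_k+o(\alpha_k)(1+\|z_k\|).\tag{11}$$

The $\xi_k$ are martingale differences, and their fourth moments are bounded by (10) and B3. Their conditional covariances
$$\Sigma_k=\chi_k\frac{(k+1)^\tau}{\alpha_kN_k}\mathrm{Cov}_{P_{\eta_k}}(\Gamma)$$
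are bounded by a constant and tend to $\Sigma$ w.p.1. Let $2\lambda$ be the least eigenvalue of $B$. Choose $k_0$ with $\alpha_{k_0}\|B\|<1$, so that $\|A_k\|=1-2\lambda\alpha_k$ for $k\ge k_0$.

*The linear part.* Let $u_{k_0}=0$ and $u_{k+1}=A_ku_k+\sqrt{\alpha_k}\,\xi_k$. Then $u_k=\sum_{k_0\le i<k}D_{k,i}$, where $D_{k,i}=\sqrt{\alpha_i}\,A_{k-1}\cdots A_{i+1}\xi_i$. The sum $V_k$ of the conditional covariances of these terms and the sum $\ell_k$ of their fourth moments satisfy

$$V_{k+1}=A_kV_kA_k+\alpha_k\Sigma_k,\qquad \ell_{k+1}\le(1-\lambda\alpha_k)\ell_k+O(\alpha_k^2).$$

Averaging gives $\ell_k\to0$. Apply it also to entry $(a,b)$ of $V_k$ in the eigenbasis, with
$$p_k=1-(1-\alpha_k\lambda_a)(1-\alpha_k\lambda_b)\sim\alpha_k(\lambda_a+\lambda_b).$$
This shows that $V_k$ is bounded by a constant and tends to $V$ w.p.1. Hence $u_k\xrightarrow{dist}\mathscr N(0,V)$, and $E\|u_k\|^2=E[\operatorname{tr}V_k]$ is bounded.

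*The remainder.* Put $r_k=\|z_k-u_k\|$ and fix $h>0$. By (11) and $\|z_k\|\le r_k+\|u_k\|$, for all large $k$,

$$r_{k+1}\le(1-\lambda\alpha_k)r_k+h\lambda\alpha_k(1+\|u_k\|).$$

Define $g_{k_0}=1$ and $g_{k+1}=(1-\lambda\alpha_k)g_k+\lambda\alpha_k(1+\|u_k\|)$. Then $g_k\ge1$, and $E[g_k]$ is bounded by averaging. For large $k$,
$$r_{k+1}-hg_{k+1}\le(1-\lambda\alpha_k)(r_k-hg_k),$$
so $\limsup_kr_k/g_k\le h$. Thus $r_k/g_k\to0$ w.p.1. Since $g_k$ is bounded in probability, $r_k\to0$ in probability, and the theorem follows. □

Theorem 2 of Hu and Hu (2009) corresponds to $\kappa=0$ when $\beta>\alpha+\tau$, and to $\kappa=1$ when $\beta=\alpha+\tau$. In the second case their covariance formula presupposes the normalization $N_k\sim k^\beta/c$. If instead $N_k\sim ak^\beta$, it must be multiplied by $1/(ac)$. Their restriction $\tau<\alpha$ is not needed.

## 5 CONCLUSIONS

The strong convergence theorem of Hu and Hu follows from the continuity of the CE direction, the convergence of $L^2$-bounded martingales, and the compactness of 1-Lipschitz paths. Because the sampling distributions are examined only along convergent subsequences, no global condition on level sets or moments is required. Like the original, the result is local. It assumes that the iterates cluster in the domain of attraction of a stable equilibrium within the family, and it does not assert that this equilibrium solves (1).
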